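\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\mathrm{conv\,}}

\begin{document}

\title{Sharp $\ell_q$ bounds for Gaussian maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, $n\geq2$. For every $0<q<\infty$, we find the minimum and the maximum of $\E\|(u_1\xi_1,\dots,u_n\xi_n)\|_\infty$ subject to $\|u\|_q=1$. If $q\neq2$, the non-zero entries of every extremal vector have equal absolute values, which answers a question of Ambrus. The direction $(1,\dots,1)$, known to be a minimiser for $q\leq2$, is one precisely when $q\leq q_n$, where $q_n\sim2\log n/\log\log n$ is explicit. If the expectation is replaced by any other positive moment, or the maximum norm by an $\ell_p$ norm with $1<p<\infty$, then for some $n$ and $q$ one of the extrema is no longer attained at a vector of this kind. For $2<p<\infty$, we nevertheless determine the minimum in all sufficiently high dimensions.
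\end{abstract}

\maketitle

\section{Context and motivation}

Let $\xi=(\xi_1,\dots,\xi_n)$ have independent standard normal coordinates, and write $u\odot\xi=(u_1\xi_1,\dots,u_n\xi_n)$ for $u\in\R^n$. The first intrinsic volume of a convex body $K$ with support function $h_K$ is $V_1(K)=\sqrt{2\pi}\,\E h_K(\xi)$. Hence $\E\|u\odot\xi\|_\infty$ is, up to normalisation, the mean width of the cross-polytope $\conv(\pm u_1e_1,\dots,\pm u_ne_n)$.

The order of magnitude of this quantity is well understood: by a result of Gordon, Litvak, Sch\"utt and Werner \cite{GLSW}, it is equivalent to an Orlicz norm of $u$. Estimates up to constants, however, do not locate the extremal cross-polytopes. Motivated by inequalities of Henk and Hern\'andez Cifre \cite{HC}, Ambrus \cite[Problem 4]{A} raised the exact question, which we state for all positive $q$.

\begin{problem}\label{pr1}
Given $n\geq2$, $1<p\leq\infty$ and $0<q<\infty$, find the extrema of $\E\|u\odot\xi\|_p$ on the sphere $\|u\|_q=1$.
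\end{problem}

Ambrus solved the case $p=\infty$, $q\leq2$, where the minimum is attained in the direction $(1,\dots,1)$ and the maximum at $e_1$. These two directions exchange roles as $q\to\infty$, and he left open how this happens. Call a vector {\em flat} if its non-zero coordinates have the same absolute value. The closing question of \cite{A} is whether all extremal vectors are flat when $p=\infty$ and $q>2$.

We are not aware of any later progress on this question. In related work, maxima of scaled gamma variables have been compared in stochastic orders by means of majorisation, see e.g. Zhao \cite{Z}. Paes Leme, Stein, Teng and Worah \cite{PSTW} gave approximation algorithms for maximising the expected maximum of Gaussian variables with given means and total variance. Phase transitions of extremisers for sums of exponential variables are studied in \cite{BTT}.

In this note we solve Problem~\ref{pr1} for $p=\infty$ and all $q$. Set $m_k=\E\|(\xi_1,\dots,\xi_k)\|_\infty$, so that $m_1=\sqrt{2/\pi}$, and let
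\begin{equation}\label{qn}
q_n=\frac{\log n}{\log(m_n/m_1)},\qquad t_k=\frac{\log(1+1/k)}{\log(m_{k+1}/m_k)},\qquad t_0=0.
\end{equation}

\begin{theorem}\label{th1}
Let $n\geq2$, $0<q<\infty$ and $\|u\|_q=1$. Then
\[
\min\{m_1,\,m_nn^{-1/q}\}\leq\E\|u\odot\xi\|_\infty\leq\max_{1\leq k\leq n}m_kk^{-1/q}.
\]
If $q\neq2$, every extremal vector is flat. A flat vector with $k$ non-zero coordinates is
\begin{itemize}
\item a minimiser if and only if $k=n$ and $q\leq q_n$, or $k=1$ and $q\geq q_n$;
\item a maximiser if and only if $t_{k-1}\leq q\leq t_k$, where the second inequality is omitted for $k=n$.
\end{itemize}
The sequences $q_n$ and $t_k$ are strictly increasing, $q_n\sim2\log n/\log\log n$, and $t_k\sim2\log k$.
\end{theorem}

For instance, $q_2=t_1=2$, $q_3\approx2.16$ and $t_2\approx2.51$. The lower bound of \cite{A} therefore extends from $q\leq2$ to $q\leq q_n$, and no further. At that point the minimiser jumps from the regular cross-polytope to a segment, while the maximiser passes through the regular cross-polytopes of all dimensions as $q$ grows. As in \cite{A}, the upper bound carries over to every centred Gaussian vector $\zeta$ whose coordinates have standard deviations $|u_i|$, by \v{S}id\'ak's inequality $\P(\|\zeta\|_\infty\leq t)\geq\prod_i\P(|\zeta_i|\leq t)$, see \cite{S}.

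The lower bound has a consequence for arbitrary norms. Averaging over the signs of the $\xi_i$ gives $\E\|\sum\xi_ix_i\|\geq\E\max_i|\xi_i|\,\|x_i\|$. We may apply this, in particular, to the norm $h_K(x)+h_K(-x)$, whose Gaussian mean is $m_1V_1(K)$.

\begin{cor}
Let $n\geq2$. If $x_1,\dots,x_n$ lie in a normed space, and $K\subset\R^n$ is a convex body with widths $b_1,\dots,b_n$ in the coordinate directions, then
\[
\E\Big\|\sum_{i=1}^n\xi_ix_i\Big\|\geq\sqrt{\frac2\pi}\,\Big(\sum_{i=1}^n\|x_i\|^{q_n}\Big)^{1/q_n},\qquad V_1(K)\geq\Big(\sum_{i=1}^nb_i^{q_n}\Big)^{1/q_n}.
\]
\end{cor}

\noindent The standard basis of $\ell_\infty^n$ and the regular cross-polytope give equality, so neither exponent can be lowered.

Flatness in Theorem~\ref{th1} is a borderline phenomenon. To see this, fix $d,r>0$, and let $X,X_1,X_2,\dots$ be independent chi variables with $d$ degrees of freedom, that is, with density proportional to $x^{d-1}e^{-x^2/2}$ on $(0,\infty)$. Put
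\begin{equation}\label{N}
N(u)=\Big(\E\max_i|u_iX_i|^r\Big)^{1/r},\qquad m_k=N(\underbrace{1,\dots,1}_k),
\end{equation}
and define $q_n$ by \eqref{qn}. The previous setting is $d=r=1$.

\begin{problem}\label{pr2}
For which $d$, $r$ and $n$ do the inequalities
\begin{align}
N(u)&\leq\max_{1\leq k\leq n}m_kk^{-1/q}\,\|u\|_q,\label{U}\\
N(u)&\geq\min\{m_1,\,m_nn^{-1/q}\}\,\|u\|_q\label{L}
\end{align}
hold on $\R^n$ for every $0<q<\infty$?
\end{problem}

\begin{theorem}\label{th2}
Let $n\geq2$, $d,r>0$ and $s=r+d$.
\begin{itemize}
\item[(i)] If $s\geq2$, then \eqref{U} holds for every $q$. If $s<2$, then $s<q_2$, and \eqref{U} fails for $s<q\leq q_2$.
\item[(ii)] If $s\leq2$, then \eqref{L} holds for every $q$. If $s>2$, then $q_2<s$, and \eqref{L} holds for $q\geq s$. In this case it holds for every $q$ if $q_n\geq s$, and otherwise it fails for $q_n\leq q<s$.
\end{itemize}
\end{theorem}

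So both bounds hold for all $n$ and $q$ if and only if $r+d=2$. For real Gaussian variables, this singles out the first moment. For their second moment ($d=1$, $r=2$), integration by parts gives
\[
m_1=1,\qquad m_3^2=1+\frac{2\sqrt3}{\pi}>3^{2/3},\qquad m_4^2=1+\frac{8}{\sqrt3\,\pi}<4^{2/3}.
\]
Since $q_n$ is increasing (see Lemma~\ref{lem2}), the dimensions in which \eqref{L} then fails for some $q$ are exactly $2$ and $3$.

Like the argument in \cite{A}, our proof begins with Lagrange multipliers. For $q>2$, however, there may be critical points which are not flat. Log-concavity and the second variation reduce the candidates to the vectors $(e^y,1,\dots,1,0,\dots,0)$, and the main step is to exclude these by a maximum principle. The reduction also works for finite $p$, which we treat in Section~\ref{further}.

\section{Proofs}

We use a standard consequence of the composition formula for totally positive kernels \cite{K}: if $f_1$ and $f_2$ are positive and strictly log-concave on $\R$, then so is $x\mapsto\int f_1(t)f_2(t-x)\,dt$, provided that it is finite.

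For a positive random variable $Z$, write
\[
\Phi(t)=\P(\log Z\leq t),\qquad g=\Phi'/\Phi.
\]
We call $Z$ {\em admissible} if $\Phi$ is positive and smooth, $g$ is positive, strictly decreasing and strictly log-concave, and $g+|g'|\leq C\min\{1,e^{-r't}\}$ for some $C>0$ and $r'>r$. The last condition justifies the differentiations under the integral sign and the integrations by parts involving $g$.

\begin{lemma}\label{lem1}
The chi variable $X$ is admissible, and $g(t)=G(e^{2t})$, where $G$ is strictly convex on $[0,\infty)$ and $d-z\leq G(z)\leq d$.
\end{lemma}

\begin{proof}
A change of variables gives
\[
\frac1{G(z)}=\int_0^1x^{d-1}e^{z(1-x^2)/2}\,dx .
\]
This is a power series with positive coefficients. Hence $G'<0$, and $1/g$ is strictly log-convex. Moreover, $G$ decays exponentially, $G(0)=d$, $G'(0)=-d/(d+2)$, and logarithmic differentiation of $g$ yields
\[
2zG'=G(d-z-G).
\]
Admissibility follows. Differentiating the last equation twice, we get
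\[
2zG'''+(4-d+z+2G)G''=-2G'(1+G').
\]
Thus $G''(0)>0$. At a first zero of $G''$ we would have $-1<G'<0$, and so $G'''>0$, which is impossible. Therefore $G''>0$ and $-1<G'<0$ throughout.
\end{proof}

\begin{lemma}\label{lem2}
Define $N$ and $m_k$ by \eqref{N}, using independent copies of any admissible variable.
\begin{itemize}
\item[(i)] We have $\log m_k=\varphi(\log k)$ for a strictly increasing, strictly concave function $\varphi$.
\item[(ii)] Up to scaling, signs and order of the coordinates, an extremal vector of $N(u)/\|u\|_q$ which is not flat has the form
\[
(e^y,\underbrace{1,\dots,1}_{\ell},0,\dots,0),\qquad\ell\geq1,
\]
with $y<0$ for a maximiser and $y>0$ for a minimiser.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\Lambda(t)=-\log\Phi(t)=\int_t^\infty g$. The quotient $\Lambda(t)/g(t)=\int_0^\infty g(t+x)/g(t)\,dx$ is strictly decreasing. Hence $-\log\Lambda$ is a strictly convex increasing bijection of $\R$, and its inverse $\Theta$ is strictly concave and increasing. Since $\Phi(\Theta(z))^k=\exp(-ke^{-z})$,
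\[
m_k^r=\int_\R e^{r\Theta(z)}\,\gamma(z-\log k)\,dz,\qquad\gamma(z)=\exp(-z-e^{-z}).
\]
This is a strictly increasing, strictly log-concave function of $\log k$.

(ii) Discard the zero coordinates, and write $|u_i|=e^{y_i}$ and $F(t)=\prod_i\Phi(t-y_i)$. Then
\[
H:=N(u)^r=r\int_\R e^{rt}(1-F(t))\,dt.
\]
At the point under consideration, define
\[
\Psi(x)=\int_\R e^{rt}F(t)\,g(t-x)\,dt.
\]
Both $F$ and $g$ are strictly log-concave, hence so is $\Psi$. The derivatives of $H$ with respect to the $y_i$ are given by
\[
\frac{\partial_iH}r=\Psi(y_i),\qquad
\frac{\partial_i\partial_jH}r=\delta_{ij}\Psi'(y_i)-\int_\R e^{rt}F(t)\,g(t-y_i)g(t-y_j)\,dt.
\]
At a critical point of $\log(N(u)/\|u\|_q)$ we have $\Psi(y_i)/H=e^{qy_i}/\|u\|_q^q$. So the strictly concave function $\log\Psi(x)-qx$ takes the same value at all the $y_i$. If $u$ is not flat, the $y_i$ take exactly two values $x_-<x_+$, and $\Psi'-q\Psi$ is positive at $x_-$ and negative at $x_+$.

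If $y_i=y_j=x$ with $i\neq j$, the second derivative of $\log(N(u)/\|u\|_q)$ in the direction $e_i-e_j$ of the $y$-space is $2(\Psi'(x)-q\Psi(x))/H$. Consequently, $x_-$ occurs only once at a maximum, and $x_+$ only once at a minimum.
\end{proof}

For the rest of this section the variables are chi distributed. Fix $\ell\geq1$, and set $D=d+r/2$. For $\la>-1$, let $V$ be a positive random variable with density $\rho(z)$ proportional to
\[
z^{D-1}e^{-(1+\la)z/2}\,\P(X^2\leq z)^{\ell-1},
\]
and put $f(\la)=1/\E V$.

\begin{lemma}\label{lem3}
If $\ell=1$, then $f(\la)=(1+\la)/(2D)$. If $\ell\geq2$, then $f''<0$. In both cases
\begin{equation}\label{fb}
0<f'(\la)\leq\frac{f(\la)}{1+\la}\leq\frac1{2D},
\end{equation}
and $f'(\la)$ and $f(\la)/\la$ tend to $1/(2D+(\ell-1)d)$ as $\la\to\infty$.
\end{lemma}

\begin{proof}
We have $2(z\rho)'=\psi\rho$, where $\psi(z)=2D-(1+\la)z+(\ell-1)G(z)$. Hence every polynomial $h$ satisfies
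\begin{equation}\label{stein}
\E\,\psi(V)h(V)=-2\,\E\,Vh'(V).
\end{equation}
The choice $h=1$ gives $(1+\la)\E V=2D+(\ell-1)\E G(V)$. Together with $0<G\leq d$ and $G(z)\geq d-z$, this yields the formula for $\ell=1$, the last inequality in \eqref{fb}, and the limit of $f(\la)/\la$.

Let $\mu$ be the mean of $V$, and $\mu_2,\mu_3$ its central moments. Differentiation with respect to $\la$ gives
\[
f'=\frac{\mu_2}{2\mu^2},\qquad f''=\frac{2\mu_2^2-\mu\mu_3}{4\mu^3}.
\]
The polynomial $h(z)=(z-\mu)^2-(\mu_3/\mu_2)(z-\mu)-\mu_2$ is orthogonal to the affine functions with respect to $\rho$, so it has two distinct positive zeros. Let $\psi_0$ be the affine function agreeing with $\psi$ at these zeros. If $\ell\geq2$, then $\psi$ is strictly convex by Lemma~\ref{lem1}, and $(\psi-\psi_0)h>0$ at all other points of $(0,\infty)$. (This way of matching sign changes is classical; see e.g. \cite{ENT}.) By \eqref{stein},
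\[
0<\E\,\psi(V)h(V)=2(\mu\mu_3-2\mu_2^2)/\mu_2,
\]
that is, $f''<0$. The remaining claims hold because $f$ is positive and concave on $(-1,\infty)$.
\end{proof}

We can now examine the vectors left over by Lemma~\ref{lem2}. Let $u(y)=(e^y,1,\dots,1)\in\R^{\ell+1}$ and
\[
J(y)=\log\frac{N(u(y))}{\|u(y)\|_q}.
\]
With $M=\max\{X_1,\dots,X_\ell\}$, split $N(u(y))^r=A(y)+B(y)$, where
\[
A(y)=\E\big[(e^yX)^r;\,e^yX>M\big],\qquad B(y)=\E\big[M^r;\,e^yX<M\big].
\]
Then $(A+B)'=rA$, so $J'=A/(A+B)-e^{qy}/(e^{qy}+\ell)$. Setting $L=\log(\ell A/B)$, we have $L(0)=0$ by symmetry, and
\begin{equation}\label{sign}
J'(y)\ \text{ has the sign of }\ L(y)-qy.
\end{equation}

\begin{lemma}\label{lem4}
If $\ell=1$, then $L'-s$ has the sign of $2-s$ everywhere, and tends to $0$ as $y\to\infty$. Furthermore, unless $\ell=1$ and $s=q=2$, the following hold.
\begin{itemize}
\item[(i)] If $s\geq2$, then $J$ has no local maximum in $(-\infty,0)$.
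\item[(ii)] If $s\leq2$ or $q\geq s$, then $J$ has no local minimum in $(0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
We compare $S=L'-r/2$ with an auxiliary function $T$, whose monotonicity can be read off from Lemma~\ref{lem3}. Throughout, $\la=e^{-2y}$. Primes on $f$ refer to $\la$, and primes on functions of $y$ refer to $y$.

\smallskip\noindent{\em Step 1. The comparison function.}
Since $B=\E\,M^r\Phi(\log M-y)$,
\[
\nu:=-B'=C e^{-dy}\,\E\,M^{r+d}e^{-\la M^2/2}
\]
with a constant $C>0$. Put $v=\la/f(\la)$ and $w=v-D$. Then $\nu'/\nu=v-d=w+r/2$, and
\begin{equation}\label{wder}
-w'=2v(1-vf')=\frac{D^2-w^2}{D}+\eps v^2,\qquad\eps:=\frac1D-2f'.
\end{equation}
By Lemma~\ref{lem3}, $\eps=0$ if $\ell=1$, whereas $\eps\geq0$ and $\eps'<0$ if $\ell\geq2$. Also,
\begin{equation}\label{vb}
vf'\leq\frac{\la}{1+\la},\qquad v\geq\frac{2D\la}{1+\la}.
\end{equation}
In particular, $w'<0$.

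Let $\sigma=\nu/A+\nu/B$ and $\delta=\nu/A-\nu/B$. From $A'=rA+\nu$ and $B'=-\nu$ we obtain $S=\sigma+r/2$ and
\begin{equation}\label{ode}
S'=w\sigma-\delta S,\qquad\delta'=w\delta-\frac{r\sigma+\sigma^2+\delta^2}{2}.
\end{equation}
At a zero of $S'$ we have $\delta=w\sigma/S$, hence $\delta'=-\frac12\sigma(\sigma+r)(1-w^2/S^2)$, and
\[
S''=\sigma\big(w'+P(S,w)\big),
\]
where
\[
P(x,w)=c(x)(x^2-w^2),\qquad c(x)=\frac12+\frac r{4x}.
\]
The function $P(x,w)=\frac12(x+r/2)(x-w^2/x)$ is non-positive for $0<x\leq|w|$. For $x>|w|$ it increases from $0$ to $\infty$, with $\partial_xP>0$. Thus
\begin{equation}\label{T}
P(T,w)=-w'
\end{equation}
defines a smooth function $T(y)>|w(y)|$, and
\begin{equation}\label{mp}
\text{at every zero of }S',\ \ S''\text{ has the sign of }S-T.
\end{equation}
The threshold $s=2$ will enter through the identity $c(D)=s/(2D)$.

\smallskip\noindent{\em Step 2. Behaviour at $\pm\infty$ and at $0$.}
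By Lemma~\ref{lem3} and \eqref{wder}, $w'\to0$ at both ends of the line, $w(\infty)=-D$, and $w(-\infty)=\ell d+r/2$. Since $0<T^2-w^2\leq-2w'$, the limits of $T$ are those of $|w|$.

As $y\to\infty$, we have $\nu/A\to0$, and $\nu/B\to d$ by l'H\^opital's rule. As $y\to-\infty$, we have $\nu/B\to0$, and the same rule applied to $e^{-ry}\nu$ and $e^{-ry}A$ gives $\nu/A\to\ell d$. Therefore
\begin{equation}\label{ends}
S(\infty)=T(\infty)=D,\qquad S(-\infty)=T(-\infty)=\ell d+r/2.
\end{equation}

Next, let $I_j=\int_\R e^{rt}\Phi^{\ell+1}g^j\,dt$, and let $\eta_j$ be the mean of $-g'/g$ with respect to the probability density proportional to this integrand. Integration by parts gives $j\eta_j=r+(\ell+1)I_{j+1}/I_j$. As $g$ decreases and $-g'/g$ increases, Chebyshev's integral inequality gives $\eta_2\leq\eta_1$. Writing
\[
\nu(y)=\ell\int_\R e^{rt}\Phi(t)^\ell g(t)\,\Phi'(t-y)\,dt,
\]
we find that at $y=0$,
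\[
A=I_1,\qquad B=\ell I_1,\qquad\nu=\ell I_2,\qquad\nu'=\ell(\eta_2I_2-I_3).
\]
Hence, at this point, $S=\eta_1-r/2$, $w=\frac{\ell-1}{\ell+1}(\eta_2-r/2)$ and $\delta=\frac{\ell-1}{\ell+1}\sigma$. By \eqref{ode},
\begin{equation}\label{zero}
S'(0)=\delta(0)\,(\eta_2-\eta_1)\leq0.
\end{equation}

\smallskip\noindent{\em Step 3. The first assertion.}
Let $\ell=1$. By \eqref{wder} and \eqref{T}, $|w|<D$ and $P(D,w)=\frac s2P(T,w)$. So $T-D$ has the sign of $2-s$. By \eqref{ends}, $S$ tends to $D$ at both ends. If $s>2$ and $S\geq D$ somewhere, then $S$ attains its maximum at a finite point, where \eqref{mp} gives the contradiction $S\leq T<D$. In the same way, $S>D$ if $s<2$, and $S\equiv D$ if $s=2$. Since $L'-s=S-D$, the first assertion follows.

If $\ell=1$ and $s=2$, then $L(y)=2y$, and (i) and (ii) for $q\neq2$ follow from \eqref{sign}. From now on we assume that $\ell\geq2$ or $s\neq2$.

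\smallskip\noindent{\em Step 4. Monotonicity of $T$.}
We claim that $T'(y)<0$ in each of the cases
\[
\text{(a) } s\geq2,\ T(y)\geq D;\qquad\text{(b) } s\geq2,\ y<0;\qquad\text{(c) } s\leq2,\ y>0.
\]
Write $c=c(T)$. Combining \eqref{wder} with \eqref{T} and differentiating, we get
\[
\partial_xP(T,w)\,T'=\eps'v^2+2w'\Delta,\qquad\Delta:=\Big(c-\frac1D\Big)w+\eps v.
\]
It is thus enough to show that $\Delta\geq0$, with strict inequality if $s\neq2$.

In case (a), we eliminate $\eps v^2$ by means of \eqref{wder} and \eqref{T}, and use $0<v=w+D<T+D$:
\[
v\Delta=c\,(T^2-D^2)+(cD-1)v\geq(cT-1)v.
\]
Here $cT=T/2+r/4\geq s/2$, so $\Delta\geq s/2-1$.

In case (b), we may assume by (a) that $T<D$. Then $c>c(D)\geq1/D$. Since $\la>1$, \eqref{vb} gives $w>0$, and so $\Delta>0$.

In case (c), we have $T\geq D$, because $|w|<T<D$ would imply
\[
P(T,w)<P(D,w)\leq(D^2-w^2)/D\leq-w'.
\]
Hence $c\leq s/(2D)\leq1/D$, which suffices if $w<0$. If $w\geq0$, then $\Delta=cw+1-2vf'$ is positive by \eqref{vb}, as $\la<1$.

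\smallskip\noindent{\em Step 5. Conclusion.}
Let $\theta=q-r/2$, so that $L'-q=S-\theta$, and $q\geq s$ means $\theta\geq D$. Take $I=[-\infty,0]$ for (i) and $I=[0,\infty]$ for (ii). By Step~4,
\begin{equation}\label{down}
T'<0\ \text{ at every interior point of $I$ where }T\geq\theta.
\end{equation}
Suppose that $S(a)\leq\theta<S(b)$ for interior points $a<b$ of $I$. Let $y_1$ minimise $S$ on $[\min I,b]$, and let $y_2$ maximise $S$ on $[y_1,\max I]$. Then $y_1<b$ and $y_1<y_2$. We claim that
\[
T(y_1)\leq S(y_1)\leq\theta<S(y_2)\leq T(y_2).
\]
The outer inequalities follow from \eqref{mp} at interior points, and from \eqref{ends} at infinite ones. If $y_1$ or $y_2$ equals $0$, then $S'(0)\geq0$, so $S'(0)=0$ by \eqref{zero}, and \eqref{mp} applies again. The claim follows, and it contradicts \eqref{down}. Moreover, $S$ cannot equal $\theta$ on a subinterval of $I$, since \eqref{mp} would force $T=\theta$ there.

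Consequently, $L(y)-qy$ is first strictly increasing and then strictly decreasing on $I$, where either part may be empty. As it vanishes at $0$, it can change sign only from $-$ to $+$ in case (i), and only from $+$ to $-$ in case (ii). Now \eqref{sign} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
The extrema exist by compactness. Here $s=2$, so Lemmas~\ref{lem2} and~\ref{lem4} show that an extremal vector is flat, unless $q=2$ and it has exactly two non-zero coordinates. In that case $J$ is constant, and a flat vector gives the same value.

It remains to compare the numbers $\varphi(\log k)-(\log k)/q$ for $1\leq k\leq n$. By strict concavity, the least of them can occur only at $k=1$ or $k=n$. The slopes of the chords of $\varphi$ over $[0,\log n]$ and $[\log k,\log(k+1)]$ are $1/q_n$ and $1/t_k$. This gives the description of the extremal vectors and the monotonicity of both sequences.

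Finally, the well-known relation $m_k\sim\sqrt{2\log k}$ yields the asymptotics of $q_n$, and shows that $\varphi(z)=\frac12\log(2z)+o(1)$. Put $z=\log k$ and fix $0<\alpha<1$. For large $k$, the number $1/t_k$ lies between the slopes of the chords over $[z,(1+\alpha)z]$ and $[(1-\alpha)z,z]$. Letting $k\to\infty$ and then $\alpha\to0$, we obtain $z/t_k\to1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
The same use of Lemmas~\ref{lem2} and~\ref{lem4} proves \eqref{U} when $s\geq2$, and \eqref{L} when $s\leq2$ or $q\geq s$. If $q<s\leq q_n$, then \eqref{L} with exponent $s$ and the power mean inequality give
\[
N(u)\geq m_nn^{-1/s}\|u\|_s\geq m_nn^{-1/q}\|u\|_q.
\]

For the counterexamples, take $\ell=1$, so that $J(0)=\log(m_22^{-1/q})$ and $J(\infty)=\log m_1$. For $q=s$, Lemma~\ref{lem4} and \eqref{sign} show that $J(\infty)-J(0)$ has the sign of $2-s$. Hence so does $q_2-s$.

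For $q\neq s$, since $L'\to s$, the derivative $J'(y)$ has the sign of $s-q$ for large $y$. Therefore, for $u=(e^y,1,0,\dots,0)$ with $y$ large, $N(u)-m_1\|u\|_q$ has the sign of $q-s$. By Lemma~\ref{lem2}(i), the constant in \eqref{U} is $m_1$ when $q\leq q_2$, and the constant in \eqref{L} is $m_1$ when $q\geq q_n$. So this vector violates \eqref{U} if $s<q\leq q_2$, and \eqref{L} if $q_n\leq q<s$.
\end{proof}

\section{Further remarks}\label{further}

We return to Problem~\ref{pr1} with finite $p$, where minimisers which are not flat were already reported in \cite{A}. Our method reduces the problem to finitely many one-variable problems, and shows for which $p$ the lower bound of Theorem~\ref{th1} survives in high dimensions. Let $M_k=\E\|(\xi_1,\dots,\xi_k)\|_p$.

\begin{theorem}\label{th3}
Let $1<p<\infty$ and $n\geq2$.
\begin{itemize}
\item[(i)] For every $0<q<\infty$, up to signs and order of the coordinates, each maximiser in Problem~\ref{pr1} has the form $(a,\dots,a,b,0,\dots,0)$, and each minimiser has the form $(a,b,\dots,b,0,\dots,0)$, with $a\geq b\geq0$.
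\item[(ii)] If $p>2$, there is an $n_0(p)$ such that for $n\geq n_0(p)$,
\begin{equation}\label{Lp}
\E\|u\odot\xi\|_p\geq\min\{M_1,\,M_nn^{-1/q}\}\,\|u\|_q
\end{equation}
holds for all $u\in\R^n$ and $0<q<\infty$.
\item[(iii)] If $p\leq2$ or $n=2$, then \eqref{Lp} fails for some $u$ and $q$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $W,W_1,W_2,\dots$ be independent of each other and of $\xi$, with distribution function $\exp(-x^{-p})$. For a fixed vector $z$, the variable $\max_i|z_i|W_i$ is distributed as $\|z\|_pW$. Hence
\[
\E\max_i|u_i\xi_i|W_i=\E W\cdot\E\|u\odot\xi\|_p,
\]
and by Lemma~\ref{lem2} it suffices to show that $Z=|\xi_1|W$ is admissible for $r=1$.

Put $Y=|\xi_1|^p$ and $\la=e^{-pt}$, so that $\Phi(t)=\E e^{-\la Y}$. Denote by $\E_\la$ the expectation with weight proportional to $e^{-\la Y}$. Integration by parts gives
\[
g(t)=p\la\,\E_\la Y=1-\E_\la\xi_1^2 .
\]
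Both expectations have negative derivative in $\la$. Thus $-p<g'/g<0$ and $g\leq\min\{1,pe^{-pt}\,\E Y\}$.

To prove strict log-concavity, fix $0<\beta<1$ and $C>0$, and let $\rho$ now denote the density of $Y$. The difference $g(t)e^{p(1-\beta)t}-C\,\Gamma(\beta)$ has the same sign as the Laplace transform, at $\la$, of
\[
pz\rho(z)-C\int_0^z(z-x)^{\beta-1}\rho(x)\,dx .
\]
After division by $z\rho(z)$, this function becomes
\[
p-Cz^{\beta-1}\int_0^1(1-x)^{\beta-1}x^{1/p-1}\exp\Big(\tfrac12(1-x^{2/p})z^{2/p}\Big)dx.
\]
Expanding the exponential shows that it is strictly concave in $\log z$, so it changes sign at most twice. By Laguerre's rule of signs \cite[Part~V]{PS}, the Laplace transform of a non-zero function has no more zeros in its open interval of convergence than the function has sign changes. All chords of $\log g$ have slopes in $(-p,0)$, so its graph contains no three collinear points. Hence $\log g$ is strictly convex or strictly concave. Being strictly decreasing and bounded above on $\R$, it is strictly concave.

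\smallskip
(ii) Define $q=q(n)$ by $M_n=n^{1/q}M_1$. It is enough to prove \eqref{Lp} for this exponent: larger ones follow from the monotonicity of $\|u\|_q$, and smaller ones from the power mean inequality. Jensen's inequality gives $q<p$. By the law of large numbers, $M_k\sim(k\,\E Y)^{1/p}$, so $q\to p$. By Lemma~\ref{lem2}(i), $M_k\geq k^{1/q}M_1$ for $k\leq n$.

Suppose that for infinitely many $n$ a minimiser $u$ satisfies
\begin{equation}\label{bad}
\E\|u\odot\xi\|_p<M_1\|u\|_q.
\end{equation}
Then $u$ is not flat, and we may take $u=(a,1,\dots,1,0,\dots,0)$ with $\ell$ ones and $a>1$. Let
\[
h=aM_1/M_\ell,\qquad U_1=|\xi_1|/M_1,\qquad U_2=\|(\xi_2,\dots,\xi_{\ell+1})\|_p/M_\ell .
\]
The variables $U_1,U_2$ are independent with mean $1$, and \eqref{bad} implies
\begin{equation}\label{bad2}
\E\|(hU_1,U_2)\|_p<\|(h,1)\|_q .
\end{equation}
Passing to a subsequence, we assume that $h\to h_0\in[0,\infty]$, and that $\ell$ is constant or tends to infinity. In the latter case $U_2\to1$ in $L_1$. Below, $c$ and $C$ denote positive constants depending only on $p$.

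If $0<h_0<\infty$, the limit of \eqref{bad2} contradicts Jensen's inequality, which is strict because the ratio of the two coordinates is not constant.

If $h_0=\infty$, divide \eqref{bad2} by $h$. The left side is at least $\E\max\{U_1,1/h\}\geq1+ch^{-2}$, and the right side is at most $1+h^{-q}$. This is impossible, as $q\to p>2$.

If $h_0=0$, then $\ell\to\infty$ and $x:=a^p/\ell\to0$. By \eqref{bad}, $M_\ell<M_1(\ell(1+x))^{1/q}$. Since $(\E Y)^{1/p}>M_1$, we eventually have
\begin{equation}\label{gap}
p-q\geq c/\log\ell .
\end{equation}
Let $Y_i=|\xi_i|^p$, let $\bar Y$ be the average of $Y_2,\dots,Y_{\ell+1}$, and set
\[
R_j(z)=\E\,Y_j(zY_1+\bar Y)^{1/p-1},\qquad j=1,2.
\]
The Lagrange condition at $u$ reads $a^{p-q}=R_2(x)/R_1(x)$. Here $R_2(x)\leq R_2(1/\ell)=R_1(1/\ell)$. For $0<z\leq1$, Jensen's inequality gives $R_1(z)\geq\E\,Y(Y+\E Y)^{1/p-1}$, and
\[
|R_1'(z)|\leq\E Y^2\cdot\E\bar Y^{1/p-2}\leq\E Y^2\cdot\E(\chi^2_\ell/\ell)^{1/2-p}\leq C
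\]
for large $\ell$, where $\chi_\ell^2=\xi_2^2+\dots+\xi_{\ell+1}^2$. Consequently,
\[
(p-q)\log a\leq\log\frac{R_1(1/\ell)}{R_1(x)}\leq C\,\frac{a^p-1}{\ell}.
\]
For any fixed $\alpha>0$ we eventually have $a^p\leq\alpha\ell$. As $(z-1)/\log z$ is increasing, it follows that $p-q\leq Cp\,\alpha/\log(\alpha\ell)$. For small $\alpha$, this contradicts \eqref{gap}.

\smallskip
(iii) Let $p_0=\min\{p,2\}$. Then $M_n>n^{1/p_0}M_1$. For $p\leq2$ this is Jensen's inequality, and for $p>2$, $n=2$ it follows from $M_2>\E\|(\xi_1,\xi_2)\|_\infty=\sqrt2\,M_1$. Choose $1<q<p_1<p_0$ with $M_n>n^{1/q}M_1$. Since
\[
\|(\xi_1,\alpha\xi_2)\|_p\leq\|(\xi_1,\alpha\xi_2)\|_{p_1}\leq|\xi_1|+\alpha^{p_1}|\xi_2|^{p_1}|\xi_1|^{1-p_1}
\]
and $p_1<2$, the left side of \eqref{Lp} at $u=(1,\alpha,0,\dots,0)$ is $M_1+O(\alpha^{p_1})$. For small $\alpha>0$, this is less than $M_1(1+\alpha^q)^{1/q}$.
\end{proof}

Theorem~\ref{th3} does not settle Problem~\ref{pr1} for finite $p$, because we have no analogue of Lemma~\ref{lem4} in that case. We do not know whether the maximisers are then always flat, and our argument gives no explicit value of $n_0(p)$. The proof of (iii) shows that for $p>2$, the condition $M_n\leq\sqrt n\,M_1$ is necessary for \eqref{Lp} to hold for all $q$. Theorem~\ref{th2}(ii) suggests that it may also be sufficient.

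\end{document}
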